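# Continuous-Time LQR from a Multi-Rate Off-Policy Batch: Minimax Risk and Optimal Sampling Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a discounted continuous-time linear–quadratic regulator (LQR) can be learned from one batch of $n$ held-action transitions whose sampling intervals are fixed in advance. For one interval $\Delta t$ and discount $\beta$, Yao and Zhu (2026) obtain a gain error of order $\beta^{-1}\big((n\Delta t)^{-1/2}+\Delta t\big)$, which balances at $n^{-1/3}$. We ask how far this can be improved uniformly over lightly damped systems. These have bounded damping, an input matrix of smoothness $s\ge1$, and possibly high frequencies. We assume identity cost weights, a fixed state dimension of at least three, and a sufficiently large discount. The noise may be degenerate.

Suppose that no bound on the frequencies is known. For every design with $k$ small intervals and enough transitions at each, we show that the minimax risk equals an explicit supremum over one frequency, up to constants and a factor $\sqrt k$. For one interval with $1/n\le\Delta t\le1/\beta$, this is the rate of Yao and Zhu, so no algorithm improves either term.

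Additional intervals do help. At a fixed discount, the best rate with $k$ intervals is
$$n^{-r/(2r+1)},\qquad r=\min\{s,\,2^k-1\}.$$
For $s=\infty$, the exponents are $1/3,\,3/7,\,7/15,\ldots$, and $\log_2\log n+O(1)$ intervals are necessary and sufficient for the rate $n^{-1/2}$. We also determine the optimal dependence on a known frequency bound.

## 1 Introduction

A controller for a continuous-time system is usually learned from sampled transitions. The sampling interval affects learning in two opposite ways. A short transition carries little information about the drift, while a long one hides the motion between its endpoints.

Yao and Zhu (2026) quantify this tradeoff for LQR. For large discount $\beta$, their policy iteration method, PhiBE-PI, reuses one off-policy batch and reaches a gain error of order
$$\frac1\beta\left(\frac1{\sqrt{n\Delta t}}+\Delta t\right),\tag{1}$$
with constants that depend on the system. Yao et al. (2026) find a related tradeoff for nonlinear diffusions. Yao and Zhu also report substantial bias on lightly damped mass–spring systems, and they leave open which error mechanisms limit performance.

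There are two natural ways to try to improve (1). The first changes the algorithm. Higher-order PhiBE raises the order of the discretization error for a fixed system (Zhu et al., 2025). A matrix logarithm removes this error when the interval is short relative to a known bound on the drift. Zhou et al. (2025) use this to identify stable systems at the optimal rate in the total observation time, with constants polynomial in that bound. At longer intervals, distinct drifts can have the same sampled dynamics. This is the aliasing problem (Phillips, 1973; Hansen and Sargent, 1983; Yue et al., 2016). Aliasing alone does not say how large the gain error must be, because very different drifts can have almost the same optimal gain. Lower bounds for discrete-time LQR (Lee et al., 2023) do not address it.

The second way changes the data. Nonuniform sampling can remove aliasing in spectral estimation (Shapiro and Silverman, 1960), preserve controllability and observability (Kreisselmeier, 1999), and permit reconstruction of a continuous-time model (Ding et al., 2009). These works do not give minimax rates. At a finite sample size, a frequency that is nearly aliased at every interval can be as harmful as an exact alias.

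We consider both changes together, allowing any algorithm and any finite set of intervals. Two difficulties arise. The drift need not be identifiable, so the gain error cannot be bounded through the parameter error. The drift may also be nonnormal or have repeated eigenvalues, so it cannot be analyzed one eigenvector at a time. We address the following question: **Given the sampling intervals of a batch, what is the smallest achievable gain error, and how does it fall with the number of intervals?**

The results below assume identity cost weights, a large discount, and the system class of Section 2.

- **The risk of a design.** For small intervals with enough transitions at each, one scalar function of frequency determines the minimax risk. The bounds match up to constants, a factor $\sqrt k$, and a constant factor in the frequency bound (Theorem 2).
- **Sharpness of the single-interval tradeoff.** If the class contains the sampling frequency and $1/n\le\Delta t\le1/\beta$ is small, then (1) is the minimax rate jointly in $n$, $\Delta t$, and $\beta$ (Corollary 3).
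- **The optimal rate with $k$ intervals.** At a fixed discount, we determine the best rate jointly in the sample size, the number of intervals, and the frequency bound. Intervals that shrink doubly exponentially attain it (Theorem 4).
- **The role of interval ratios.** With unrestricted frequencies, fixed rational ratios leave the exponent at $1/3$. The best fixed ratios give $k/(2k+1)$ when $s\ge k$ (Proposition 5).

Our reduction to a modulus of continuity follows the approach of Donoho and Liu (1991). Multiscale observation times are standard in phase estimation (Kimmel et al., 2015). Similar exponent sequences and $\log\log$ thresholds arise in batched bandits (Perchet et al., 2016; Gao et al., 2019), where they measure rounds of adaptivity. Here they come from simultaneous Diophantine approximation.

## 2 Problem Formulation and Algorithm

### 2.1 Lightly damped systems and multi-rate data

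Fix a state dimension $d\ge3$ and an input dimension $m\ge1$. The dynamics and cost are
$$dX_t=(AX_t+Bu_t)\,dt+\Gamma\,dW_t,\qquad J_{\rm ct}(K)=\mathbb E\int_0^\infty e^{-\beta t}\big(\|X_t\|^2+\|u_t\|^2\big)\,dt,$$
where $u_t=-KX_t$ and $W_t$ is a standard $d$-dimensional Brownian motion. Positive definite cost weights reduce to this form by changes of coordinates. We write $K^\star$ for the optimal gain. Unmarked norms are Euclidean or operator norms.

For $s\in\{1,2,\ldots,\infty\}$ and $\Omega\in[2,\infty]$, the class $\mathcal C(s,\Omega)$ consists of the systems with
$$\|A+A^\top\|\le2,\qquad \|A\|\le\Omega,\qquad \|\Gamma\|\le1,\qquad \|A^jB\|\le1\ \text{ for all integers }0\le j\le s.\tag{2}$$

The first condition bounds damping and growth but does not restrict frequency. For a mass–spring system in energy coordinates, it involves only the damping matrix. The last condition limits how strongly the input excites fast modes. Every fixed system belongs to $\mathcal C(\infty,2)$ after a change of time unit.

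**Data model.** A *design* is a deterministic list $\mathcal H=\{(h_j,n_j)\}_{j=1}^k$ of intervals $h_j>0$ and counts with $\sum_jn_j=n$. The batch contains $n_j$ independent transitions of length $h_j$. Transition $i$ starts from a state–action pair $z_i=(X_i,u_i)$, holds $u_i$ constant, and records the endpoint $X_i'$. Its conditional mean is $Z_{A,B}(h_j)z_i$, where
$$Z_{A,B}(h)=\Big[\,e^{Ah}\quad\int_0^he^{At}B\,dt\,\Big].$$
Instantaneous costs are known functions of $z_i$ and carry no further information. The case $k=1$ is the data model of Yao and Zhu (2026).

The *minimax risk* is the smallest error that an arbitrary estimator can guarantee with probability $3/4$:
$$\mathfrak R(\mathcal H)=\inf\Big\{r>0:\ \text{some }\widehat K\text{ satisfies }\sup_{\mathcal C(s,\Omega)}\mathbb P\big(\|\widehat K-K^\star\|_F>r\big)\le\tfrac14\Big\}.$$

### 2.2 The information profile of a design

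Define
$$\mathcal I(\omega)=\sum_{j=1}^k\frac{n_j}{h_j}\,\big|e^{\mathrm i\omega h_j}-1\big|^2,\qquad \varepsilon(\omega)=\frac{\omega}{\sqrt{\mathcal I(\omega)}}\in(0,\infty].$$
A drift term of unit amplitude that rotates at frequency $\omega$ moves the endpoint by $|e^{\mathrm i\omega h}-1|/\omega$. The noise variance is of order $h$. Thus $\varepsilon(\omega)$ is the smallest amplitude that the batch can detect at that frequency.

Our bounds are stated in terms of
$$\rho(\mathcal H,\Omega)=\sup_{1\le\omega\le\Omega}\max\Bigg\{\underbrace{\min\{\omega^{-s},\varepsilon(\omega)\}}_{\text{input term}},\ \underbrace{\frac{\min\{1,\varepsilon(\omega)\}}{\beta+\omega}}_{\text{coupling term}}\Bigg\}.\tag{3}$$
Expressions with $s=\infty$ are read as limits. In particular, $1^{-\infty}=1$ and $\omega^{-\infty}=0$ for $\omega>1$.

The input term describes an undetected actuator acting on an oscillator. The coupling term describes an oscillator that drives a slow actuated state through an undetected coupling.

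These definitions also make sense for positive real counts. For weights $w_j>0$, we write $w\mathcal H=\{(h_j,w_jn_j)\}_{j=1}^k$.

### 2.3 Minimum-distance certainty equivalence

The upper bounds use the following estimator.

> **Algorithm 1: One-batch minimum-distance control**
>
> **Input:** the batch, $\beta,s,\Omega$, and weights $w_j>0$ with $\sum_jw_j\le1$.
>
> 1. For each $j$, regress $X_i'$ on $z_i$ over the transitions of length $h_j$. Call the least-squares matrix $\widehat Z_j$.
> 2. Choose $(\widehat A,\widehat B)$ satisfying (2) that minimizes, to within an additive error of one,
> $$F(A,B)=\sum_j\frac{w_jn_j}{h_j}\big\|Z_{A,B}(h_j)-\widehat Z_j\big\|_F^2.$$
>
> **Output:** the optimal gain $\widehat K$ of $(\widehat A,\widehat B)$.

Restricting the second step to a countable dense set makes the choice measurable. This step is nonconvex, and we make no claim about its computational cost.

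## 3 From Transition Accuracy to Gain Accuracy

We begin with a deterministic comparison of two systems. Section 4 applies it to the true and fitted systems. Measure the distance between their sampled transitions by
$$D^2=\sum_j\frac{n_j}{h_j}\big\|Z_{A,B}(h_j)-Z_{A',B'}(h_j)\big\|_F^2.$$

**Theorem 1 (Gain accuracy without identification).** *There are positive constants $\beta_0,\bar h,C$, depending only on $d,m,s$, such that the following holds. Let $\beta\ge\beta_0$, and let $\mathcal H$ have intervals $h_j\le\bar h$ and positive real counts. The optimal gains $K,K'$ of any two systems in $\mathcal C(s,\Omega)$ satisfy*
$$\|K-K'\|_F\le\frac C\beta\,(1+D)\,\rho(\mathcal H,8\Omega).$$

The theorem applies even when $\|A-A'\|$ is arbitrarily large. Its proof studies operators of the form $X\mapsto GX-XG'$, whose frequencies are the differences between those of two generators $G,G'$. We show that a matrix nearly fixed by this flow at every sampling interval is a sum of approximate eigenvectors. The size of each is controlled by $\mathcal I$ at its frequency. The remaining ambiguity involves only high frequencies, where (2) limits its effect on the gain. The proof is in Appendix B.1.

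## 4 Minimax Control Guarantees

**Assumption 1 (Sampling and coverage).** *The pairs $z_i$ are i.i.d. from a fixed distribution and independent of the transition noises. For some $M_z\ge1$ and $\lambda_z>0$, they satisfy $\|z_i\|\le M_z$ and $\mathbb E[z_iz_i^\top]\succeq\lambda_zI$.*

The boundedness and coverage conditions of Yao and Zhu imply this assumption. From now on, we suppose that Assumption 1 holds and $\beta\ge\beta_0$. Unless stated otherwise, constants depend only on $d,m,s,M_z,\lambda_z$. This includes the constants implicit in $\asymp$.

**Theorem 2 (Minimax risk of a design).** *There are constants $c,c_0,C>0$ with the following properties.*

(i) *Lower bound. Every design satisfies*
$$\mathfrak R(\mathcal H)\ge\frac c\beta\,\rho(\mathcal H,\Omega/2).$$
*This holds even if the learner is told $\Gamma$.*

(ii) *Upper bound. Suppose that $\max_jh_j\le\bar h$ and $\sum_j1/n_j\le c_0$. For every system in $\mathcal C(s,\Omega)$, Algorithm 1 returns a gain for which $A-B\widehat K-\beta I/2$ is Hurwitz. With probability at least $3/4$,*
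$$\|\widehat K-K^\star\|_F\le\frac C\beta\,\rho(w\mathcal H,8\Omega).$$
*In particular, equal weights give $\mathfrak R(\mathcal H)\le C\sqrt k\,\beta^{-1}\rho(\mathcal H,8\Omega)$.*

The lower bound uses one oscillator and at most one further state. The upper bound shows that, for fixed dimension and $k$, interactions among many modes create no harder case. The proofs are in Appendices B.2 and B.3.

**Corollary 3 (One interval).** *Let $k=1$, $h_1=\Delta t\le\bar h$, and $n\ge1/c_0$. If $\Omega\Delta t\ge4\pi$, then*
$$\mathfrak R\asymp\frac1\beta\min\left\{1,\ \frac1{\sqrt{n\Delta t}}+(\Delta t)^s+\min\{\Delta t,1/\beta\}\right\}.$$
*If $\Omega\Delta t\le\pi/8$, then $\mathfrak R\asymp\beta^{-1}\min\{1,(n\Delta t)^{-1/2}\}$.*

The first case equals (1) whenever $1/n\le\Delta t\le1/\beta$, for every $s$. The second case agrees with the logarithm method of Zhou et al. (2025). Thus the discretization term can be removed when sampling is fast relative to $\Omega$, and it is unavoidable once the class contains the sampling frequency. We do not claim that PhiBE-PI itself attains (1) uniformly over the class.

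**Remark 1 (Trajectory data).** Theorem 2(i) also holds for consecutive transitions along trajectories with adaptively chosen actions, provided initial states and actions are bounded by $M_z$. It therefore covers overlapping pairs and higher-order PhiBE formulas computed on a uniform grid.

**Remark 2 (Cost).** If $\mathbb E[X_0X_0^\top]=I$, the minimax cost gap, defined at the same confidence level, is of order $\mathfrak R(\mathcal H)^2/\beta$ (Appendix B.4). Every exponent below therefore doubles for the cost.

## 5 Choosing the Sampling Intervals

Let $\mathfrak R_k(n)$ be the infimum of $\mathfrak R(\mathcal H)$ over all designs with $n$ transitions and at most $k$ intervals. The intervals may have any lengths.

**Theorem 4 (Optimal rate with $k$ intervals).** *Put $q=2^k-1$ and*
$$H=\max\Big\{\min\{\Omega,\,n^{1/(2s+1)}\},\ \min\{\Omega^{1/q},\,n^{1/(2q+1)}\}\Big\}.$$
*There are constants $c,C,n_0$, independent of $k$ and $\Omega$, such that for $n\ge n_0$,*
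$$\frac c{\beta^2}\sqrt{\frac Hn}\le\mathfrak R_k(n)\le\frac C\beta\sqrt{\frac Hn}.$$
*For $k\le\lceil\log_2\log_2n\rceil$, Algorithm 1 attains the upper bound with*
$$h_j=\bar h\,4^{-j}H^{-(2^j-1)},\qquad n_j=\lfloor2^{-j}n\rfloor,\qquad w_j=2^{-j},\tag{4}$$
*where the unused transitions are added to the first group.*

At a fixed discount, the two bounds match. Three consequences follow.

**Unrestricted frequencies.** For $\Omega=\infty$,
$$\mathfrak R_k(n)\asymp n^{-r/(2r+1)},\qquad r=\min\{s,2^k-1\}.$$
If also $s=\infty$, the risk is $O(n^{-1/2})$ exactly when $k\ge\log_2\log n-O(1)$.

**A known frequency bound.** For $s=\infty$ and $n\ge\max\{n_0,\Omega^3\}$,
$$n\,\mathfrak R_k(n)^2\asymp\Omega^{1/(2^k-1)}.$$
With one interval, the sample size needed for a given high accuracy is proportional to $\Omega$. A second interval reduces this factor to $\Omega^{1/3}$, and a third to $\Omega^{1/7}$.

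**Finite input smoothness.** The lower bound associated with the first entry of $H$ also holds when every interval is chosen adaptively (Appendix C.2). Hence, for finite $s$, a fixed design with $\lceil\log_2(s+1)\rceil$ intervals is rate-optimal among all adaptive designs.

The ratios between the intervals in (4) vary with $H$. The next result shows what is possible when they are held fixed. A vector $(\alpha_2,\ldots,\alpha_k)$ is *badly approximable* if, for some $c_\alpha>0$,
$$\max_{2\le j\le k}\operatorname{dist}(p\alpha_j,\mathbb Z)\ge c_\alpha\,p^{-1/(k-1)}\qquad\text{for all integers }p\ge1.$$
Such vectors exist for every $k\ge2$ (Schmidt, 1980). For $k=2$, an example is $\alpha_2=(\sqrt5-1)/2$.

**Proposition 5 (Fixed ratios).** *Let $\Omega=\infty$. Fix $\beta$, $k\ge2$, and $1=\alpha_1>\cdots>\alpha_k>0$. Minimize the risk over designs $h_j=\alpha_jh$, with any $h\le\bar h$ and any allocation of $n$ transitions. For large $n$, with constants that may also depend on $\beta,k,\alpha$:*

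(i) *If all ratios are rational, the optimal risk has order $n^{-1/3}$.*

(ii) *For all ratios, the optimal risk is at least of order $n^{-k/(2k+1)}$. This order is attained if $s\ge k$ and the ratios are badly approximable.*

*Table 1: Exponent $a$ in the optimal gain error $n^{-a}$, for $s=\Omega=\infty$ and fixed $\beta\ge\beta_0$.*

| Interval ratios | $k=1$ | $k=2$ | $k=3$ | General $k$ |
|---|---|---|---|---|
| Fixed and rational | $1/3$ | $1/3$ | $1/3$ | $1/3$ |
| Best fixed choice | $1/3$ | $2/5$ | $3/7$ | $k/(2k+1)$ |
| Unrestricted | $1/3$ | $3/7$ | $7/15$ | $(2^k-1)/(2^{k+1}-1)$ |

## 6 Conclusion

Over lightly damped systems with unrestricted frequencies, no algorithm improves the $n^{-1/3}$ rate of Yao and Zhu from a batch with one sampling interval. Improvement requires more intervals and a smoother input matrix. The quantity (3) evaluates a proposed design, and optimizing it gives the exact rate for each number of intervals.

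The analysis assumes a large discount, and its constants depend on the dimension. The lower bound for the coupling term uses intervals fixed in advance and noise that enters only through the actuator. It remains open whether the same exponents hold under uniformly nondegenerate noise, or when the $k$ intervals are chosen randomly or adaptively.

### Generative AI Use

This paper, including its proofs, was written by an AI system. No numerical experiments were performed.

## Appendix A. Riccati Identities and Spectral Estimates

Write $\mathcal T=\sum_jn_jh_j$. Elementary bounds on $|e^{\mathrm i\theta}-1|$ give, for $\omega>0$,
$$\frac{4\omega^2}{\pi^2}\sum_{j:\ \omega h_j\le\pi}n_jh_j\le\mathcal I(\omega)\le\min\{\omega^2\mathcal T,\ 2n\omega\}.\tag{5}$$
We also use repeatedly that $\|M+M^*\|\le2L$ implies $\|e^{Mt}\|\le e^{L|t|}$ for all real $t$.

### A.1 Bounds that do not depend on frequency

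Let $\mathcal L(X)=A^\top X+XA$. For $\beta>2$, the matrix $A-\beta I/2$ is Hurwitz. The optimal gain is $K=B^\top P$, where $P\succeq0$ solves
$$\beta P-\mathcal LP=U,\qquad U=I-K^\top K.\tag{6}$$
Equivalently, $P=\int_0^\infty e^{-\beta t}e^{\mathcal Lt}U\,dt$, where $e^{\mathcal Lt}U=e^{A^\top t}Ue^{At}$. We take $\beta_0\ge26$.

**Lemma 6.** *For $\beta\ge26$, every system satisfying (2) has*
$$\|P\|,\|K\|\le2/\beta,\qquad \|U\|\le1,\qquad \|\mathcal LU\|\le6,\qquad \|\beta P-I\|\le13/\beta.$$

*Proof.* Comparison with zero control gives $P\preceq I/(\beta-2)$. This proves the bounds on $P$, $K$, and $U$. By (6), $\|\mathcal LP\|\le3$. Hence
$$KA=B^\top\mathcal LP-(AB)^\top P$$
has norm at most $4$. It follows that
$$\mathcal LU=A+A^\top-(KA)^\top K-K^\top KA$$
has norm at most $6$. Finally,
$$\beta P-I=\int_0^\infty e^{-\beta t}e^{\mathcal Lt}\mathcal LU\,dt-K^\top K$$
has norm at most $6/(\beta-2)+4/\beta^2\le13/\beta$. ∎

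### A.2 Spectral clusters and approximate eigenvectors

In the next two lemmas, $M$ acts on a complex Hilbert space of dimension at most $N$ and satisfies $\|M+M^*\|\le8$. The first lemma is a standard application of Riesz projections (Kato, 1966).

**Lemma 7.** *For every $\sigma\ge8$, there are at most $N+1$ projections $\Pi_0,\Pi_1,\ldots$ that commute with $M$ and sum to $I$. There are also real numbers $\omega_a$, with $\omega_0=0$, such that*
$$\|\Pi_a\|\le2(N+1),\qquad \|(M-\mathrm i\omega_a)\Pi_a\|\le4(N+1)^2\sigma.$$
*For $a\ne0$, every integer $\ell\ge1$, and every vector $y$,*
$$\|\Pi_ay\|\le2(N+1)\,\sigma^{-\ell}\|M^\ell y\|.$$

*Proof.* Let $S=(M-M^*)/2$, so that $\|M-S\|\le4$. Take the union of the closed discs of radius $\sigma$ centered at zero and at the eigenvalues of $S$. Denote its components by $\mathcal U_a$, with $0\in\mathcal U_0$. Choose a disc center $\mathrm i\omega_a$ in each component, with $\omega_0=0$.

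Outside the open discs, a Neumann series gives $\|(z-M)^{-1}\|\le2/\sigma$. Define
$$\Pi_a=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal U_a}(z-M)^{-1}\,dz.$$
The contour has length at most $2\pi(N+1)\sigma$, and $|z-\mathrm i\omega_a|\le2(N+1)\sigma$ on it. This gives the first two bounds.

For $a\ne0$, we have $|z|\ge\sigma$ on $\mathcal U_a$. The last bound follows from
$$\Pi_ay=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal U_a}z^{-\ell}(z-M)^{-1}M^\ell y\,dz.\qquad∎$$

For $\zeta\in\mathbb C$, define $\psi(\zeta)\ge0$ by
$$\psi(\zeta)^2=\sum_j\frac{n_j}{h_j}|e^{\zeta h_j}-1|^2.$$
Thus $\psi(\mathrm i\omega)^2=\mathcal I(\omega)$.

**Lemma 8.** *Suppose that $h_j\le1/(128(N+1)^2)$ for all $j$. For a vector $v$, put*
$$\delta^2=\sum_j\frac{n_j}{h_j}\|(e^{Mh_j}-I)v\|^2.$$
*Then $v$ is a sum of at most $N+1$ vectors $v_p$, and there are numbers $\zeta_p$ in the numerical range of $M$ such that*
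$$\|(M-\zeta_p)v_p\|\le C\delta/\sqrt{\mathcal T},\qquad \psi(\zeta_p)\|v_p\|\le C\delta.$$
*The constant $C$ depends only on $N$.*

*Proof.* Apply Lemma 7 with $\sigma=8$, set $v_p=\Pi_pv$, and discard zero terms. Let $\zeta_p$ be the Rayleigh quotient of $M$ at $v_p$. Then $r=(M-\zeta_p)v_p$ is orthogonal to $v_p$, and $|\operatorname{Re}\zeta_p|\le4$.

On the range of $\Pi_p$, the operator $M-\zeta_p$ has norm at most $64(N+1)^2$. For $h=h_j$, the exponential series therefore gives
$$x:=(e^{Mh}-I)v_p=(e^{\zeta_ph}-1)v_p+e^{\zeta_ph}(hr+r'),\qquad \|r'\|\le h\|r\|/2.$$
Also, $1/2\le|e^{\zeta_ph}|\le2$. Projecting onto the orthogonal complement of $v_p$ yields $h\|r\|\le4\|x\|$. Substituting this back gives
$$|e^{\zeta_ph}-1|\,\|v_p\|\le\|x\|+3h\|r\|\le13\|x\|.$$
Since $\Pi_p$ commutes with $M$, we have $\|x\|\le2(N+1)\|(e^{Mh}-I)v\|$. Square both estimates, multiply by $n_j/h_j$, and sum over $j$. ∎

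### A.3 Comparison of slowly varying orbits

For the rest of Appendices A and B, set
$$N=\max\{d^2,d+m\},\qquad C_1=16(N+1)^2,\qquad \bar h=\frac1{128(N^2+1)^2}.$$

**Lemma 9.** *Let $G,G'$ be square matrices of the same size, at most $N$, with*
$$\|G+G^*\|,\ \|G'+G'^*\|\le4,\qquad \|G\|,\|G'\|\le2\Omega.$$
*Suppose that $h_j\le\bar h$, and put*
$$\delta^2=\sum_j\frac{n_j}{h_j}\|e^{Gh_j}-e^{G'h_j}\|_F^2.$$
*Assume that, for some $\eta>0$, $\lambda\in[1,\infty]$, and $\sigma\ge8$,*
$$\sqrt{\mathcal I(\omega)}\ge\frac{\min\{\omega,\lambda\}}\eta\qquad\text{for }0\le\omega\le\min\{C_1\sigma,8\Omega\}.\tag{7}$$
*Let $\ell\in\{1,2,\ldots,\infty\}$, and suppose that $\|G^jy\|,\|G'^jy'\|\le1$ for all integers $0\le j\le\ell$. Then, for $t\ge0$,*
$$\|e^{Gt}y-e^{G't}y'\|\le Ce^{10t}\Big(\|y-y'\|+\sigma^{-\ell}+\eta\delta\,(t+1/\lambda)\Big),$$
*where $C$ depends only on $N$.*

*Proof.*

**Step 1: Localization in frequency.** Apply Lemma 7 at scale $\sigma$ to both matrices. Write $\Pi_a$ for the projections of $G$, and $\Pi'$ for the projection of $G'$ with index zero.

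Fix $a$. Give the space $\{X:X=\Pi_aX\Pi'\}$ the Frobenius inner product. It has dimension at most $N^2$ and is invariant under the operator
$$MX=GX-XG'.$$
On this space,
$$\|M+M^*\|\le8,\qquad \|M\|\le4\Omega,\qquad \|M-\mathrm i\omega_a\|\le C_1\sigma/2.\tag{8}$$
The matrix $Y_a=\Pi_a\Pi'$ belongs to the space and satisfies
$$(e^{Mh}-I)Y_a=\Pi_a(e^{Gh}-e^{G'h})e^{-G'h}\Pi'.$$
Taking $\omega=1$ in (5) and (7) gives $\mathcal T\ge\eta^{-2}$. Lemma 8 therefore yields $Y_a=\sum_pv_p$ with
$$\|(M-\zeta_p)v_p\|_F\le C\eta\delta,\qquad \psi(\zeta_p)\|v_p\|_F\le C\delta.\tag{9}$$

**Step 2: Reduction to one frequency.** If $a=0$ or $Y_a=0$, put $\xi_a=0$. Otherwise, let $\xi_a$ be a member of $\{\zeta_p\}$ that minimizes $\psi$. In each case, $\psi(\xi_a)\le\psi(\zeta_p)$. The identity
$$e^{(\zeta_p-\xi_a)h}-1=e^{-\xi_ah}\big[(e^{\zeta_ph}-1)-(e^{\xi_ah}-1)\big]$$
then gives $\psi(\zeta_p-\xi_a)\le4\psi(\zeta_p)$.

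Write $\zeta_p-\xi_a=\alpha+\mathrm i\omega$. By (8), $|\alpha|\le8$ and $|\omega|\le\min\{C_1\sigma,8\Omega\}$. Moreover,
$$|e^{(\alpha+\mathrm i\omega)h}-1|^2=(e^{\alpha h}-1)^2+e^{\alpha h}|e^{\mathrm i\omega h}-1|^2.$$
Together with (7), this implies
$$\psi(\zeta_p-\xi_a)\ge\frac12\sqrt{\alpha^2\mathcal T+\mathcal I(\omega)}\ge\frac{\min\{|\zeta_p-\xi_a|,\lambda\}}{2\eta}.$$
The second bound in (9) now gives
$$\min\{|\zeta_p-\xi_a|,\lambda\}\,\|v_p\|_F\le C\eta\delta.\tag{10}$$

By variation of constants and the first bound in (9),
$$\|e^{Mt}v_p-e^{\zeta_pt}v_p\|_F\le Cte^{4t}\eta\delta.$$
We also have
$$|e^{\zeta_pt}-e^{\xi_at}|\le e^{4t}\min\{|\zeta_p-\xi_a|t,\,2\}\le2e^{4t}\min\{|\zeta_p-\xi_a|,\lambda\}\,(t+1/\lambda).$$
Using (10) and summing over $p$, we obtain
$$\|e^{Gt}Y_ae^{-G't}-e^{\xi_at}Y_a\|_F\le Ce^{4t}\eta\delta\,(t+1/\lambda).$$

**Step 3: Removal of the high frequencies.** Apply the matrix in the last display to $e^{-\xi_at}e^{G't}y'$, which has norm at most $e^{6t}$. Since $\sum_aY_a=\Pi'$, summing over $a$ gives
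$$\Big\|\sum_ae^{-\xi_at}e^{Gt}Y_ay'-\Pi'e^{G't}y'\Big\|\le Ce^{10t}\eta\delta\,(t+1/\lambda).\tag{11}$$

By Lemma 7, the vectors $(I-\Pi')y'$ and $\Pi_ay$, for $a\ne0$, have norm at most $C\sigma^{-\ell}$. For $\ell=\infty$, they vanish by taking a limit. Now
$$Y_ay'=\Pi_ay+\Pi_a(y'-y)-\Pi_a(I-\Pi')y'.$$
Thus $Y_0y'-y$ and each $Y_ay'$ with $a\ne0$ have norm at most $C(\|y-y'\|+\sigma^{-\ell})$. Finally, $\xi_0=0$ and $\|(I-\Pi')e^{G't}y'\|\le Ce^{2t}\sigma^{-\ell}$. Substitution into (11) proves the lemma. ∎

## Appendix B. Proofs of the Control Guarantees

### B.1 Proof of Theorem 1

Write $\rho=\rho(\mathcal H,8\Omega)\in(0,1]$. If $\rho=1$, the claim follows from Lemma 6. Suppose that $\rho<1$. The input term at $\omega=1$ gives $\varepsilon(1)\le\rho$, so $\mathcal T\ge\rho^{-2}$. Since $8C_1\bar h\le1$, inequality (5) yields
$$\sqrt{\mathcal I(\omega)}\ge\frac\omega{2\rho}\qquad(0\le\omega\le8C_1).\tag{12}$$

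**Step 1: The input matrix.** Let $e\in\mathbb R^m$ be a unit vector, and set
$$G=\begin{pmatrix}A&B\\0&0\end{pmatrix},\qquad G'=\begin{pmatrix}A'&B'\\0&0\end{pmatrix},\qquad y=y'=\begin{pmatrix}0\\e\end{pmatrix}.$$
These satisfy the norm conditions of Lemma 9 with $\ell=s+1$ and $\delta=D$.

Choose
$$\sigma=\max\{8,\ \rho^{-1/s}/(2C_1)\}.$$
If $8C_1<\omega\le\min\{C_1\sigma,8\Omega\}$, then $\omega^{-s}>\rho$. The input term in (3) then forces $\varepsilon(\omega)\le\rho$. Together with (12), this proves (7) with $\eta=2\rho$ and $\lambda=\infty$. Hence $f(t)=e^{Gt}y-e^{G't}y$ satisfies
$$\|f(t)\|\le Ce^{10t}\big(\sigma^{-s-1}+\rho Dt\big).$$
Its derivative at zero has norm $\|(B-B')e\|$.

For $s=\infty$, the first term vanishes. Dividing by $t$ and letting $t\downarrow0$ gives $\|f'(0)\|\le C\rho D$.

For finite $s$, we have $\|f^{(s+1)}(t)\|\le2e^{2t}$. Use the one-sided differentiation formula on the nodes $0,1/\sigma,\ldots,s/\sigma$, which is exact for polynomials of degree $s$. Taylor's theorem gives
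$$\|f'(0)\|\le C\Big(\sigma\max_{0\le p\le s}\|f(p/\sigma)\|+\sigma^{-s}\Big)\le C(\sigma^{-s}+\rho D).$$
Here $\sigma^{-s}\le(2C_1)^s\rho$. In both cases,
$$\|B-B'\|_F\le C(1+D)\rho.\tag{13}$$

**Step 2: The value matrix.** We claim that
$$\|P-P'\|_F\le\frac C\beta\Big(\|U-U'\|_F+(1+D)\rho\Big).\tag{14}$$
Lemma 6 gives $\|P-P'\|\le26/\beta^2$. This proves (14) if $\beta\rho\ge1/(4C_1)$.

Otherwise, put $\sigma=1/(4C_1\rho)>\beta$. For $1\le\omega\le\min\{C_1\sigma,8\Omega\}$, we have $(\beta+\omega)\rho<1$. The coupling term in (3) forces $\varepsilon(\omega)\le(\beta+\omega)\rho$, and therefore
$$\sqrt{\mathcal I(\omega)}\ge\frac{\omega}{(\beta+\omega)\rho}\ge\frac{\min\{\omega,\beta\}}{2\beta\rho}.$$
Inequality (12) covers $\omega<1$. Thus (7) holds with $\eta=2\beta\rho$ and $\lambda=\beta$.

Apply Lemma 9 to $G=\mathcal L$ and $G'=\mathcal L'$, acting on matrices with the Frobenius inner product. The operator $\mathcal L+\mathcal L^*$ maps $X$ to $(A+A^\top)X+X(A+A^\top)$, so its norm is at most $4$. Also, $\|\mathcal L\|\le2\Omega$. The formula $e^{\mathcal Lh}X=e^{A^\top h}Xe^{Ah}$ gives $\delta\le CD$.

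By Lemma 6, we may take $\ell=1$, $y=U/(6\sqrt d)$, and $y'=U'/(6\sqrt d)$. We obtain
$$\|e^{\mathcal Lt}U-e^{\mathcal L't}U'\|_F\le Ce^{10t}\Big(\|U-U'\|_F+\rho+\rho D(\beta t+1)\Big).$$
Integrating against $e^{-\beta t}$ proves (14).

**Step 3: The gain.** Lemma 6 gives $\|U-U'\|_F\le(4/\beta)\|K-K'\|_F$. Combining (13) and (14),
$$\|K-K'\|_F\le\frac2\beta\|B-B'\|_F+\|P-P'\|_F\le\frac C\beta(1+D)\rho+\frac C{\beta^2}\|K-K'\|_F.$$
For sufficiently large $\beta_0$, the last term is absorbed into the left side. ∎

### B.2 Proof of the lower bound in Theorem 2

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Suppose that two systems have batch laws with Kullback–Leibler divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Two disjoint events therefore cannot have probability at least $3/4$ under the respective laws. Consequently, their optimal gains satisfy
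$$\mathfrak R(\mathcal H)\ge\tfrac12\|K_+-K_-\|_F.\tag{15}$$

Fix $1\le\omega\le\Omega/2$. Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $e=(1,0)^\top$. The matrices below are padded with zeros to the required dimensions.

**Step 1: The input term.** Take $\Gamma=I_d$ and
$$A=\omega J,\qquad B_\pm=\pm be,\qquad b=\frac{\min\{\omega^{-s},\varepsilon(\omega)\}}{4M_z}.$$
Both systems belong to $\mathcal C(s,\Omega)$. Given its starting pair, a transition of length $h$ is Gaussian with covariance $hI$. The two means differ in norm by at most $2bM_z|e^{\mathrm i\omega h}-1|/\omega$. The total divergence is therefore at most
$$2b^2M_z^2\,\mathcal I(\omega)/\omega^2\le1/8.$$
The two systems have the same Riccati solution $P$. By Lemma 6, $P_{11}\ge1/(2\beta)$. Hence
$$\|K_+-K_-\|_F\ge2bP_{11}\ge b/\beta.$$

**Step 2: The coupling term.** Write the first three coordinates as $(x,y)\in\mathbb R\times\mathbb R^2$. Take
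$$A_\pm=\begin{pmatrix}0&\pm\gamma e^\top\\0&\omega J\end{pmatrix},\qquad B=\Gamma=\begin{pmatrix}1\\0\end{pmatrix},\qquad \gamma=\frac{\min\{1,\varepsilon(\omega)\}}{4M_z}.$$
Here $A_\pm B=0$, $\|A_\pm+A_\pm^\top\|\le1$, and $\|A_\pm\|\le\omega+1\le\Omega$. Both systems thus belong to the class for every $s$.

Given the starting pair, all endpoint coordinates except the first are deterministic and agree under the two systems. The first is Gaussian with variance $h$ and mean
$$x+hu_1\pm\gamma e^\top(\omega J)^{-1}(e^{\omega Jh}-I)y,$$
where $u_1$ is the first input coordinate. The total divergence is at most $2\gamma^2M_z^2\mathcal I(\omega)/\omega^2\le1/8$.

The only nonzero row of $K_\pm$ is the transpose of the first column of $P_\pm$. Write the first three entries of this column as $(p,v_\pm)$. The first column of (6) gives
$$(\beta+p)p=1,\qquad \big((\beta+p)I+\omega J\big)v_\pm=\pm\gamma pe.$$
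In particular, $p$ is the same for both signs, and $1/(2\beta)\le p\le1/\beta$. Therefore
$$\|K_+-K_-\|_F\ge\frac{2\gamma p}{\sqrt{(\beta+p)^2+\omega^2}}\ge\frac{\gamma}{2\beta(\beta+\omega)}.$$

Apply (15) to both pairs and take the supremum over $\omega$. Each pair has a common $\Gamma$, so this proves part (i). ∎

For Remark 1, add the conditional divergences using the chain rule. Step 1 uses only the bound on the action. Step 2 uses only the bound on $\|y\|$, which is constant along each trajectory.

### B.3 Proof of the upper bound in Theorem 2

Lemma 6 gives $\|\widehat K\|\le2/\beta$. The symmetric part of $A-B\widehat K-\beta I/2$ is therefore negative definite, which proves stability.

Let $\widehat G_j$ be the average of $z_iz_i^\top$ in group $j$. Its mean squared Frobenius error is at most $M_z^4/n_j$. Set $c_0=\lambda_z^2/(32M_z^4)$. By Chebyshev's inequality and a union bound, the event
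$$\mathcal E=\{\widehat G_j\succeq\lambda_zI/2\text{ for all }j\}$$
has probability at least $7/8$.

The transition noise in group $j$ is centered, and its covariance has trace at most $2dh_j$. On $\mathcal E$, the least-squares variance formula gives
$$\mathbb E\Big[\|\widehat Z_j-Z_{A,B}(h_j)\|_F^2\,\Big|\,(z_i)\Big]\le\frac{2dh_j}{n_j}\operatorname{tr}\widehat G_j^{-1}\le\frac{Ch_j}{n_j}.$$
Thus $\mathbb E[\mathbf 1_{\mathcal E}F(A,B)]\le C\sum_jw_j\le C$. By Markov's inequality, $F(A,B)\le8C$ with probability at least $3/4$.

On this event, $F(\widehat A,\widehat B)\le8C+1$. The triangle inequality then bounds the distance $D$ between the true and fitted systems, computed for $w\mathcal H$, by a constant. Theorem 1 gives the stated error bound.

Equal weights $w_j=1/k$ multiply $\varepsilon(\omega)$ by $\sqrt k$. Hence $\rho(w\mathcal H,8\Omega)\le\sqrt k\,\rho(\mathcal H,8\Omega)$. ∎

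### B.4 Continuous-time cost

Suppose that $\mathbb E[X_0X_0^\top]=I$. A gain $K$ has infinite cost unless $A-BK-\beta I/2$ is Hurwitz. In the Hurwitz case, put $E=K-K^\star$, and let $P_K$ be the value matrix of $K$. Completing the square gives
$$P_K-P=\int_0^\infty e^{-\beta t}e^{(A-BK)^\top t}E^\top Ee^{(A-BK)t}\,dt.$$
The cost gap equals $\operatorname{tr}[(I+\Gamma\Gamma^\top/\beta)(P_K-P)]$.

The singular values of $e^{(A-BK)t}$ lie between $e^{-(1+\|K\|)t}$ and $e^{(1+\|K\|)t}$. Hence
$$J_{\rm ct}(K)-J_{\rm ct}(K^\star)\ge\frac{\|E\|_F^2}{\beta+4+2\|E\|_F},$$
and the right side increases with $\|E\|_F$. If $\|K\|\le1$, the gap is also at most $2\|E\|_F^2/(\beta-4)$.

Projecting an estimator onto the convex set $\{\|K\|\le1\}$ does not increase its Frobenius error. The estimator $\widehat K=0$ shows that $\mathfrak R\le C/\beta$. These facts prove Remark 2.

## Appendix C. Proofs of the Design Results

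We use two facts. First, for $\omega\ge1$, the coupling term equals
$$\frac\omega{\beta+\omega}\min\Big\{\frac1\omega,\frac1{\sqrt{\mathcal I(\omega)}}\Big\},\qquad\text{where }\frac1{1+\beta}\le\frac\omega{\beta+\omega}\le1.\tag{16}$$

The second is Dirichlet's theorem. For real $x_1,\ldots,x_\ell$ and positive integers $N_1,\ldots,N_\ell$, there is an integer $1\le p\le\prod_jN_j$ with $\operatorname{dist}(px_j,\mathbb Z)\le1/N_j$ for every $j$. To see this, divide the torus into $\prod_jN_j$ equal boxes. Two of the first $1+\prod_jN_j$ multiples of $(x_1,\ldots,x_\ell)$ fall in the same box.

### C.1 Proof of Corollary 3

Write $h=\Delta t$. By (5), $\varepsilon(1)\ge(nh)^{-1/2}$, and $\varepsilon(\omega)\le(\pi/2)(nh)^{-1/2}$ for $\omega\le\pi/h$. If $8\Omega\le\pi/h$, these estimates and Theorem 2 prove the second claim.

For $\omega>\pi/h$, the input term is at most $h^s$ and the coupling term is at most $\min\{h,1/\beta\}$. If $\Omega h\ge4\pi$, the frequency $\omega=2\pi/h$ is at most $\Omega/2$. At this frequency, $\mathcal I(\omega)=0$, and both bounds are attained up to constants. This proves the first claim. ∎

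### C.2 Proof of Theorem 4

The lower bound rests on a frequency that is nearly aliased at every interval, however the intervals are spaced.

**Lemma 10.** *For any $h_1,\ldots,h_k>0$ and any integer $a\ge1$, there is an integer $1\le\omega\le a^{2^k-1}$ such that*
$$|e^{\mathrm i\omega h_j}-1|^2\le4\pi^2h_j/a\qquad(1\le j\le k).$$

*Proof.* Order the intervals so that $h_1\ge\cdots\ge h_k$. Put $V_j=a^{2^j-1}$ and $N_j=a^{2^{j-1}}$. Then
$$V_j=\prod_{i\le j}N_i,\qquad N_j^2=aV_j,\qquad V_{j+1}=aV_j^2.$$
Let $\ell\in\{0,\ldots,k\}$ be the largest index such that $h_j>1/V_j$ for all $j\le\ell$. Dirichlet's theorem gives an integer $1\le\omega\le V_\ell$ with
$$\operatorname{dist}(\omega h_j,2\pi\mathbb Z)\le2\pi/N_j\qquad(j\le\ell).$$
If $\ell=0$, take $\omega=1$.

For $j\le\ell$,
$$|e^{\mathrm i\omega h_j}-1|^2\le\frac{4\pi^2}{aV_j}\le\frac{4\pi^2h_j}a.$$
For $j>\ell$, we have $h_j\le h_{\ell+1}\le1/V_{\ell+1}$. Hence
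$$|e^{\mathrm i\omega h_j}-1|^2\le\omega^2h_j^2\le\frac{V_\ell^2h_j}{V_{\ell+1}}=\frac{h_j}a.\qquad∎$$

Write $H=\max\{H_1,H_2\}$ for the two entries in Theorem 4. Both are at least one.

**Step 1: The lower bound from the input term.** Take $\omega=\min\{\Omega/2,n^{1/(2s+1)}\}$. Then $\omega\ge\max\{1,H_1/2\}$ and $\omega^{-s}\ge\sqrt{\omega/n}$. By (5), every design has $\varepsilon(\omega)\ge\sqrt{\omega/(2n)}$. Theorem 2(i) gives
$$\mathfrak R(\mathcal H)\ge c\beta^{-1}\sqrt{H_1/n}.$$

The same bound holds for adaptive designs. In Step 1 of Appendix B.2, each transition contributes divergence at most $4b^2M_z^2/\omega$, whatever its length. With $b=\sqrt{\omega/(2n)}/(4M_z)$, the chain rule again bounds the total by $1/8$.

**Step 2: The lower bound from the coupling term.** If $H_2<2$, Step 1 suffices. Otherwise, apply Lemma 10 with $a=\lfloor H_2/2\rfloor\ge H_2/4$. The resulting frequency satisfies
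$$1\le\omega\le\Omega/2,\qquad \frac1\omega\ge H_2^{-q}\ge\sqrt{\frac{H_2}n},\qquad \mathcal I(\omega)\le\frac{4\pi^2n}a.$$
By (16) and Theorem 2(i),
$$\mathfrak R(\mathcal H)\ge c\beta^{-2}\sqrt{H_2/n}.$$

**Step 3: The upper bound.** Put $k_n=\lceil\log_2\log_2n\rceil$. At $k=k_n$, we have $H_2\le2$. Replacing a larger $k$ by $k_n$ therefore at most doubles $H$, so we may assume $k\le k_n$.

For the design (4) and $n\ge n_0$,
$$n_j\ge2^{-j-1}n,\qquad \sum_j\frac1{n_j}\le\frac{8\log_2n}n\le c_0.$$
Theorem 2(ii) applies. It remains to bound both terms of (3), for the weighted design, by $C\sqrt{H/n}$ on $1\le\omega\le8\Omega$. The weighted counts satisfy $w_jn_j\ge4^{-j}n/2$.

For $\omega\le\pi/h_1$, inequality (5) gives $\varepsilon(\omega)\le C\sqrt{H/n}$. This bounds both terms.

Next consider the input term for $\omega>\pi/h_1$. Then $4\pi H<\omega\le8\Omega$, so $H<\Omega$. The definition of $H$ forces $H\ge n^{1/(2s+1)}$. Hence $\omega^{-s}\le\sqrt{H/n}$.

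For the coupling term on $\pi/h_{j-1}<\omega\le\pi/h_j$, with $j\ge2$, inequality (5) gives
$$\mathcal I(\omega)\ge\frac{4w_jn_jh_j}{h_{j-1}^2}\ge\frac{n}{8\bar hH}.$$
The required bound follows from (16).

Finally, suppose that $\omega>\pi/h_k$. Then $4\pi H^q<\omega\le8\Omega$, so $H<\Omega^{1/q}$. This forces $H\ge n^{1/(2q+1)}$. The coupling term is therefore at most $1/\omega\le H^{-q}\le\sqrt{H/n}$. ∎

### C.3 Proof of Proposition 5

Put $\epsilon=(nh)^{-1/2}$. Since $\mathcal T\le nh$, the input term at $\omega=1$ is at least $\min\{1,\epsilon\}$. For the lower bounds, we may therefore assume $\epsilon<1$.

**Rational ratios.** Let $p$ be a common denominator. Then $\mathcal I(2\pi p/h)=0$, so the risk is at least
$$c\max\{\epsilon,h\}\ge cn^{-1/3}.$$
For the upper bound, allocate the transitions equally, up to rounding. Take $h=n^{-1/3}$ and apply Corollary 3 to the first group.

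**Arbitrary ratios.** Let $L=\lfloor\epsilon^{-1/k}\rfloor$. Dirichlet's theorem gives $1\le p\le L^{k-1}$ with $\operatorname{dist}(p\alpha_j,\mathbb Z)\le1/L$ for $j\ge2$. At $\omega=2\pi p/h$,
$$\mathcal I(\omega)\le\frac{Cn}{hL^2}=\frac C{(h\epsilon L)^2}.$$
By (16), the coupling term is at least
$$c\min\{hL^{1-k},\,h\epsilon L\}\ge c'h\epsilon^{1-1/k}=c'n^{-1}\epsilon^{-1-1/k}.$$
The larger of this quantity and $\epsilon$ is at least a constant times $n^{-k/(2k+1)}$.

**Badly approximable ratios.** Suppose that $s\ge k$. Allocate the transitions equally and take $h=n^{-1/(2k+1)}$, so that $\epsilon=h^k$. For $\omega\le\pi/h$, both terms in (3) are at most $C\epsilon$. For larger $\omega$, the input term is at most $h^s\le\epsilon$.

To bound the coupling term there, write $\omega=2\pi x/h$ with $x>1/2$. Let $p$ be the integer nearest to $x$, so that $1\le p\le2x$. We have
$$\operatorname{dist}(p\alpha_j,\mathbb Z)\le\operatorname{dist}(x\alpha_j,\mathbb Z)+\operatorname{dist}(x\alpha_1,\mathbb Z).$$
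Bad approximability therefore gives $\max_{1\le j\le k}\operatorname{dist}(x\alpha_j,\mathbb Z)\ge cx^{-1/(k-1)}$. Consequently,
$$\mathcal I(\omega)^{-1/2}\le Ch\epsilon\,x^{1/(k-1)}.$$
If $x\le h^{1-k}$, this is at most $C\epsilon$. Otherwise, $1/\omega\le h^k=\epsilon$. By (16), the coupling term is at most $C\epsilon$ in both cases. Theorem 2(ii) gives a risk of order $\epsilon=n^{-k/(2k+1)}$. ∎
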